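# A Sharp Sampling Threshold for Rejection Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rejection filter stores a Gaussian model of the posterior and, after each observation, refits it to the samples that survive rejection sampling. We ask how many samples an update needs if the filter is to keep learning. For a static parameter in $\mathbb R^d$, the threshold is $dKk$ attempts at the $k$-th update, where $K$ is the sum of the constants that rescale the likelihood. Below it, the filter almost surely fails to concentrate at the true parameter. Above it, the true parameter is locally attracting. The failure comes in steps: with $ck$ attempts and non-integer $c/K<d$, a filter that settles near the truth keeps learning in exactly $\lfloor c/K\rfloor$ directions. We find the decay exponent of every eigenvalue of its covariance, show that changing one denominator makes any linear budget sufficient, and prove a global zero–one law for logistic regression.

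## 1 Introduction

Rejection filtering, introduced by Wiebe, Granade, Kapoor and Svore [1] and used for phase estimation in [2], performs approximate Bayesian inference while storing only a mean and a covariance matrix. The error bounds of [1] concern a single update. They suggest stability, under further conditions, once the number of samples is of order $d^2$. However, an embedded filter performs many updates, and each one inherits the sampling errors of all earlier ones.

We determine what this does to a filter that receives independent observations of a fixed parameter. No constant number of samples suffices. The number must grow linearly with time, and there is a sharp threshold for the slope. With a smaller slope the filter can optimize the likelihood in some directions while becoming certain of a wrong answer in the others.

With exact moments the algorithm is assumed density filtering [3], and Lee, Choi and Chae [4] prove a Bernstein–von Mises theorem for related Gaussian updates. Erol et al. [5] note the absence of a convergence analysis when the moments are Monte Carlo estimates. The closest filtering result we know is by Al-Ghattas, Bao and Sanz-Alonso [6]. They bound the error of Gaussian resampling in linear Gaussian models, with constants that grow with the number of updates. Refitting a Gaussian to its own samples without data causes model collapse [7], which superlinear sample growth prevents [8]. Turgeman and Tirer [9] give a sharp, dimension-free consistency criterion when fresh samples of the target are pooled with the synthetic ones. In our problem the data act only through acceptance decisions, and the covariance ought to vanish. The issue is whether it vanishes too fast.

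The dimension enters through the Lyapunov spectrum of Gaussian matrix products, due to Newman [10]. A formal diffusion limit of the filter's rescaled precision is the matrix Kesten process of Gautié, Bouchaud and Le Doussal [11], which is closely related to work of Rider and Valkó [12]. The condition in [11] for a stationary law corresponds to our threshold. We treat the actual algorithm with a nonlinear likelihood on both sides of that threshold, and we determine what happens to its mean.

## 2 Rejection Filtering with a Growing Budget

Let the evidence $E$ take finitely many values, with likelihood $P(E|x)\le\kappa_E$ for $x\in\mathbb R^d$. We assume that each $P(E|\cdot)$ is positive almost everywhere and has bounded continuous derivatives up to order four. The observations $E_1,E_2,\dots$ are independent with law $P(\cdot|x_*)$. We also assume that every $P(E|x_*)$ is positive and that the Fisher information at $x_*$ is positive definite.

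The filter starts from any $\mu_1$ and any $\Sigma_1\succ0$, and uses deterministic budgets $m_k\ge d+2$.

> **Algorithm 1** (update $k$, with a parameter $\theta\in[0,d]$)
>
> 1. Draw $m_k$ independent points from $\mathcal N(\mu_k,\Sigma_k)$, and accept each point $x$ with probability $P(E_k|x)/\kappa_{E_k}$. Call the accepted points $x_1,\dots,x_N$.
> 2. If $N<d+2$, leave the state unchanged. Otherwise set
> $$\mu_{k+1}=\frac1N\sum_ix_i,\qquad \Sigma_{k+1}=\frac1{N-1-\theta}\sum_i(x_i-\mu_{k+1})(x_i-\mu_{k+1})^T.$$

For $\theta=0$ this is the update of [1] with recovery factor zero and a guard against singular covariances. We call a run *consistent* if $\mu_k\to x_*$ and $\Sigma_k\to0$. Put
$$K=\sum_E\kappa_E .$$
For the best constants, $\kappa_E=\sup_xP(E|x)$, this is the Shtarkov sum of the model [13].

**Theorem 1.** *Let $\theta=0$ and $m_k/k\to c\in[0,\infty]$. If $c<dK$, the filter is consistent with probability zero. If $c>dK$, it is consistent with positive probability, and there is a constant $C$ such that the conditional probability of consistency, given the state at time $k$, is at least*
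$$1-C\left(|\mu_k-x_*|^2+\operatorname{Tr}\Sigma_k+1/k\right).\tag{1}$$

The proof is in Appendix B. The intuition is as follows. A refit from $N$ samples is unbiased, but over many updates it lowers the logarithm of the $i$-th largest eigenvalue by about $i/N$ per update. Near the truth, the mean of $1/N$ is approximately
$$\sum_EP(E|x_*)\,\frac{\kappa_E}{m_kP(E|x_*)}\approx\frac{K}{ck}.$$
Sampling alone therefore shrinks that eigenvalue like $k^{-iK/c}$, whereas the data alone shrink it like $k^{-1}$. The eigenvalues are also the step sizes for the mean, so learning should stop in a direction whose eigenvalue is summable.

### 2.1 Partial Learning

The next result covers every $\theta$. It also covers the *quota rule*, in which step 1 continues until exactly $m_k$ points have been accepted. Define
$$f(x)=\sum_EP(E|x_*)\log\frac{P(E|x_*)}{P(E|x)},\qquad \gamma(x)=\frac1c\sum_E\kappa_E\frac{P(E|x_*)}{P(E|x)},$$
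so that $\gamma(x_*)=K/c$. Under the quota rule, set $\gamma(x)=1/c$ instead. Write $\lambda_1\ge\dots\ge\lambda_d$ for eigenvalues. For a ball $U$, let $\mathcal T_U$ be the event that $\Sigma_k\to0$ and $\mu_k\in U$ for all large $k$.

**Theorem 2.** *Use either rule, with $m_k/k\to c\in(0,\infty]$.*

*(a) If $(d-\theta)\gamma(x_*)>1$, the filter is consistent with probability zero.*

*(b) Suppose that none of the numbers $(i-\theta)\gamma(x_*)$, $1\le i\le d$, equals $1$, and that exactly $r$ of them are smaller than $1$. For every sufficiently small closed ball $U$ centered at $x_*$, the event $\mathcal T_U$ has positive probability, and its conditional probability obeys the lower bound (1). Almost surely on $\mathcal T_U$:*

1. *The mean converges to a point $\mu_\infty$, and*
$$\lambda_i(\Sigma_k)=k^{-\max\{1,\ (i-\theta)\gamma(\mu_\infty)\}+o(1)},\qquad 1\le i\le d.\tag{2}$$
2. *The span of the top $r$ eigenvectors of $\Sigma_k$ converges to a subspace $V$. We have $\nabla f(\mu_\infty)\perp V$, and $\mu_\infty$ minimizes $f$ on $U\cap(\mu_\infty+V)$.*
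3. *The limit $\mu_\infty$ equals $x_*$ if and only if $r=d$.*

Thus the original filter confines itself to a random affine subspace and finds the best nearby parameter in it. Each additional $Kk$ attempts adds one dimension to that subspace, up to dimension $d$.

### 2.2 Lowering the Threshold

Covariance inflation is a familiar remedy for overconfident filters [14]. Theorem 2 identifies the amount needed here.

**Corollary 1.** *With the denominator $N-d-1$ in Algorithm 1, the positive conclusion of Theorem 1 holds for every $c>0$. This is false for each denominator $N-1-\theta$ with $0\le\theta<d$.*

*Proof.* If $\theta=d$, then $r=d$ in Theorem 2(b). If $\theta<d$, then Theorem 2(a) applies whenever $0<c<(d-\theta)K$. ∎

## 3 Examples

For the frequency estimation likelihood $P(1|x)=\cos^2((x-x_-)t/2)$ of [1], with fixed settings and $\kappa_E=1$, the threshold is $2k$ attempts. In a general model, if each update uses an array of $B$ observations and multiplies their acceptance probabilities as in [1], then $K$ is replaced by $K^B$.

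A periodic likelihood has several equally good parameters, so the positive part of Theorem 1 must be local. For logistic regression we obtain a global statement. Let $v_1,\dots,v_n$ be nonzero vectors spanning $\mathbb R^d$, let $q_j>0$ sum to one, and put
$$P(j,\pm|x)=\frac{q_j}{1+e^{\mp v_j^Tx}},\qquad \kappa_{(j,\pm)}=q_j.$$

**Theorem 3.** *In this model, use the quota rule with $\theta=0$ and $m_k/k\to c\in(0,\infty]\setminus\{1,\dots,d\}$. From every initial state, conclusions 1–3 of Theorem 2(b) hold almost surely, with $U=\mathbb R^d$ and $r=\min\{d,\lfloor c\rfloor\}$. In particular, the probability of consistency is one if $c>d$ and zero if $c<d$.*

For example, take five features and about $2.5k$ accepted samples at update $k$. The filter almost surely converges to the best point of a plane that misses the truth. The decay exponents of its covariance are $1,\ 1,\ 1.2,\ 1.6$ and $2$.

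## 4 Conclusion

The sampling threshold of a rejection filter depends on the model only through its dimension and the sum of its rescaling constants. It depends neither on the true parameter nor on the size of the Fisher information.

We have not decided the critical case $c=dK$. Our results also do not cover the adaptive experiments and drifting parameters considered in [1]. Adaptive experiments can shrink the posterior exponentially fast, which changes the comparison between data and sampling error.

## Appendix A: Error Analysis

Here $c>0$. We suppress the index $k$, mark the next state by a prime, and write $\mathbb E$ for expectation given the past. The constant $C$ may change from line to line. Put $L=\Sigma^{1/2}$, $t=\operatorname{Tr}\Sigma$, and
$$p_E=\int P(E|x)\,\mathcal N(dx;\mu,\Sigma),\qquad g=\nabla_\mu\log p_E,\qquad H=-\nabla_\mu^2\log p_E .$$
An accepted point is $\mu+Lz$, where $z$ has density $\phi(z)P(E|\mu+Lz)/p_E$ and $\phi$ is the standard normal density. Differentiating $p_E$ gives the usual moment formulas [3]: $z$ has mean $Lg$ and covariance $I-LHL$. Define the sampling errors $\xi$ and $W$ by
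$$\mu'=\mu+L\zeta,\qquad\Sigma'=L(I+X)L,\qquad \zeta=Lg+\xi,\qquad X=W-LHL.\tag{3}$$

Call a closed ball $U$ centered at $x_*$ *regular* if all likelihoods are positive and $\nabla^2f\succ0$ on it. Small balls are regular, since $\nabla^2f(x_*)$ is the Fisher information. Fix a regular $U$, and let $\mathcal S=\{\mu\in U,\ t\le\epsilon\}$ with $\epsilon$ sufficiently small.

**Lemma 1.** *The following hold uniformly on $\mathcal S$.*

*(a) The variables $g$ and $H$ are bounded, $\mathbb Eg=-\nabla f(\mu)+O(t)$, and $\mathbb EH=\nabla^2f(\mu)+O(t)\succ0$.*

*(b) We have $\mathbb E[\xi|E]=O(k^{-10})$, $\mathbb E[W|E]=O(1/k)$, and $\mathbb E(|\xi|+\|W\|)^p=O(k^{-p/2})$ for each $p\ge2$.*

*(c) With $\gamma=\gamma(\mu)$, and up to errors that vanish as $k\to\infty$ and $t\to0$,*
$$k\,\mathbb EW=\gamma\theta I,\quad k\,\mathbb E\xi\xi^T=\gamma I,\quad k\,\mathbb E\xi_iW_{jl}=0,\quad k\,\mathbb EW_{ij}W_{ln}=\gamma(\delta_{il}\delta_{jn}+\delta_{in}\delta_{jl}).$$

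**Lemma 2.** *The event $\mathcal T_U$ has positive probability, and its conditional probability obeys (1). Almost surely on $\mathcal T_U$, the sequence $f(\mu_k)$ converges, and*
$$\sum_{k:\,\mu_k\in U}\nabla f(\mu_k)^T\Sigma_k\nabla f(\mu_k)<\infty,\qquad t_k=O(k^{-1}\log^{3/4}k).$$

By these lemmas and the Borel–Cantelli lemma, almost surely on $\mathcal T_U$ we eventually have

- (i) $\mu\in U$ and $t\le k^{-1}\log^{4/5}k$;
- (ii) $|\xi|+\|W\|\le k^{-2/5}$.

In Lemma 3 and the proof of Theorem 2, we take $k$ large and compute moments of truncated increments. We set an increment to zero if (i) fails, and we replace $(\xi,W)$ by zero if (ii) fails. This changes only finitely many increments on $\mathcal T_U$. It preserves Lemma 1, because on $\mathcal S$ condition (ii) fails with probability smaller than any power of $1/k$. Hence
$$|\zeta|+\|X\|=O(k^{-2/5}),\qquad \mathbb E\|X\|^2=O(1/k),\qquad \mathbb E|\zeta|^2+\|\mathbb EX\|=O(k^{-1}\log k).\tag{4}$$

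**Lemma 3.** *For a matrix $0\preceq D\preceq I$ determined by the past, put*
$$\ell(D)=\log\frac{\det(I+D^{1/2}XD^{1/2})}{\det(I+X)},\qquad\psi(D)=\tfrac12(\operatorname{Tr}D)^2+\tfrac12\operatorname{Tr}D^2-\theta\operatorname{Tr}D .$$
*Uniformly in $D$, we have $\mathbb E\,\ell(D)^2=O(1/k)$ and*
$$\mathbb E\,\ell(D)=\operatorname{Tr}\big[(I-D)L(\mathbb EH)L\big]+\frac\gamma k\big[\psi(I)-\psi(D)\big]+o(1/k).$$
*The first term is nonnegative. If $D$ is a projection of rank $n$, then $\psi(I)-\psi(D)=\sum_{i=n+1}^d(i-\theta)$.*

We use two standard martingale facts [15, Chapter 12]. First, let $\Delta_l$ be square-integrable adapted increments, and let $S_k=\sum_{l<k}\mathbb E\Delta_l^2$. Then $\sum_{l<k}(\Delta_l-\mathbb E\Delta_l)$ almost surely converges on $\{S_\infty<\infty\}$ and is $o(S_k)$ on $\{S_\infty=\infty\}$. Second, a series of nonnegative adapted terms converges almost surely on the event that the series of its conditional means converges.

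## Appendix B: Proofs of Theorems

### Proof of Lemma 1

By Taylor's theorem, $p_E$ and its first two derivatives in $\mu$ differ from those of $P(E|\mu)$ by $O(t)$. So $p_E$ is bounded below on $\mathcal S$, and (a) follows.

The density of $z$ is at most $C\phi$, and its moments tend uniformly to Gaussian moments as $t\to0$. Given $E$ and $N\ge d+2$, the accepted points are independent. Thus $\xi$ has mean zero, $W$ has mean $\theta(N-1-\theta)^{-1}(I-LHL)$, and their $p$-th moments are $O(N^{-p/2})$. Up to $O(1/N)$, the second moments of $\sqrt N(\xi,W)$ are the covariances of $(\tilde z,\tilde z\tilde z^T)$, where $\tilde z=z-Lg$. Their Gaussian values are the coefficients of $\gamma$ in (c).

This settles the quota rule. Under the other rule, $N$ given $E$ is binomial with mean $m_kp_E/\kappa_E$. A fixed relative deviation from this mean has probability exponentially small in $k$, and $\xi,W$ are bounded when an update is skipped. Therefore
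$$k\,\mathbb E\big[N^{-1};\,N\ge d+2\big]=\frac k{m_k}\sum_EP(E|x_*)\frac{\kappa_E}{p_E}+o(1)=\gamma(\mu)+o(1).$$
Averaging over $N$ and $E$ gives (b) and (c). ∎

### Proof of Lemma 2

We argue in the manner of Robbins and Siegmund [16]. Modify $f$ outside $U$ so that it is $C^2$ with bounded Hessian and is bounded below by a positive constant outside $U$. Since $t'-t=\operatorname{Tr}(\Sigma W)-\operatorname{Tr}(\Sigma H\Sigma)$, Lemma 1 gives $h>0$ such that, on $\mathcal S$,
$$\mathbb Et'\le t-2ht^2+Ct/k\le t-ht^2+Ck^{-2},$$
$$\mathbb Ef(\mu')\le f(\mu)-\nabla f^T\Sigma\nabla f+C(t^2+k^{-2}).$$
For suitable positive constants $C_1,C_2$, the process $Y_k=f(\mu_k)+C_1t_k+C_2/k$ therefore satisfies
$$\mathbb EY'\le Y-\nabla f^T\Sigma\nabla f-t^2\qquad\text{on }\mathcal S.$$

Start $Y$ at a deterministic time $k$ and stop it when the state leaves $\mathcal S$. Outside $\mathcal S$ it exceeds a positive constant, so the maximal inequality bounds the exit probability by $CY_k$. If there is no exit, then $Y$ converges and both subtracted terms are summable. In particular, $\Sigma\to0$ and $f(\mu)$ converges. This proves (1). A union over starting times gives the convergence and summability claims on $\mathcal T_U$.

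Any given update has positive probability of accepting at least $d+2$ points, all in a prescribed small ball around $x_*$. Together with (1), this shows that $\mathcal T_U$ has positive probability.

Finally, $\mathbb E(t'-t)^2\le C(t^2/k+t^4)$. For small $\epsilon$ this gives $\mathbb Et'^2\le(1+C/k)t^2-ht^3$. With $T_k=kt_k$, we obtain
$$\mathbb ET'^2\le T^2+(CT^2-hT^3)/k\le T^2+C/k.$$
Hence $T_k^2\log^{-3/2}k+C\sum_{l\ge k}l^{-1}\log^{-3/2}l$, stopped in the same way, is a nonnegative supermartingale. It is almost surely bounded. ∎

### Proof of Lemma 3

By (4),
$$\log\det(I+D^{1/2}XD^{1/2})=\operatorname{Tr}(DX)-\tfrac12\operatorname{Tr}(DWDW)+O(k^{-6/5}).$$
By Lemma 1(c), its mean is $-\operatorname{Tr}[DL(\mathbb EH)L]-\gamma\psi(D)/k+o(1/k)$. Subtract the same expression for $D=I$. The second moment bound follows from $\ell(D)=O(\|X\|)$, and the first term is nonnegative because $\mathbb EH\succ0$. For a projection of rank $n$, we have $\psi(D)=n(n+1)/2-\theta n$. ∎

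### Proof of Theorem 2(a)

Summable step sizes do not by themselves exclude convergence to $x_*$. As in results on unstable points of stochastic approximation [17], we must show that the noise drives the process away.

Translate so that $x_*=0$, and work on the event of consistency. Put $\nu=d-\theta>0$, and choose $\delta>0$ with $\nu\gamma(0)>1+2\delta$. Fix a coordinate vector $e_i$ and define
$$\pi=(\Sigma^{-1})_{ii},\qquad u=\frac{L^{-1}e_i}{\sqrt\pi},\qquad y=L^{-1}\mu,\qquad Z=u^Ty,\qquad\alpha=\frac Z{\sqrt\pi}=\frac{(\Sigma^{-1}\mu)_i}{(\Sigma^{-1})_{ii}}.$$
We show that, for every $i$, the sequence $\alpha$ has a nonzero limit almost surely on this event. This suffices. At each time, an index $i$ maximizing $(\Sigma^{-1})_{ii}$ has $|\alpha|\le\|\mu\|_1$, and $\mu\to0$, so the event must be null.

**Step 1: the precision grows.** The vector $u$ has length one. Put $\Pi_0=I$, $\Pi_1=I-uu^T$ and $J=(I+X)^{-1}$. Cramer's rule gives $\log(\pi'/\pi)=\log u^TJu=\ell(\Pi_1)$. By Lemma 3, its mean is at least $(\nu\gamma(0)-o(1))/k$, and the martingale part of its sum is $o(\log k)$. Hence eventually
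$$|Lu|=\pi^{-1/2}\le k^{-1/2-\delta}.\tag{5}$$

**Step 2: a potential with positive drift.** For $j=0,1$, set
$$y_j=\Pi_jy,\qquad Q_j=|y_j|^2,\qquad a_j=\frac1{\log k+Q_j},\qquad\tau_j=a_jQ_j .$$
Define $\Phi=\log(a_1/a_0)=\log(1+a_1Z^2)$ and $\rho=a_0+\tau_0$. Then
$$\frac1{\log k}\le\rho\le1,\qquad a_1+\tau_1\le\rho,\qquad0\le a_1-a_0=\frac{\tau_0-\tau_1}{\log k}\le\frac\rho{\log k}.\tag{6}$$
We claim that, for some constant $0<\eta\le\delta$ and all large $k$,
$$\mathbb E(\Phi'-\Phi)^2=O(\rho/k),\qquad\text{and}\qquad\mathbb E(\Phi'-\Phi)\ge\eta\rho/k\ \text{ if }\ \Phi\le\delta\log k.\tag{7}$$
By (6), any error of order $k^{-1-\sigma}$ with $\sigma>0$ is $o(\rho/k)$.

The Schur complement formula gives
$$Q_j'=(y_j+\Pi_j\zeta)^T(I+\Pi_jX\Pi_j)^{-1}(y_j+\Pi_j\zeta)=Q_j+\omega_j+\beta_j^T(I+\Pi_jX\Pi_j)^{-1}\beta_j,$$
where $\omega_j=2y_j^T\zeta-y_j^TXy_j$ and $\beta_j=\Pi_j(\zeta-Xy_j)$. Both $a_j\omega_j$ and $\sqrt{a_j}\,|\beta_j|$ are $O(k^{-2/5})$. Therefore
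$$\log\frac{\log k+Q_j'}{\log k+Q_j}=a_j\omega_j+a_j|\beta_j|^2-\tfrac12a_j^2\omega_j^2+O(k^{-6/5}).\tag{8}$$
The increment of $\Phi$ is (8) for $j=0$ minus (8) for $j=1$, plus the effect of replacing $\log k$ by $\log(k+1)$. By (6), that effect is $O(\rho/(k\log k)+k^{-7/5})$. Also, by (4),
$$\mathbb E(a_j\omega_j)^2\le C\big(a_j\tau_j\,\mathbb E|\zeta|^2+\tau_j^2\,\mathbb E\|X\|^2\big)=O(\rho/k).$$
The other terms in (8) are $O(k^{-4/5})$, so the first part of (7) follows.

For the mean, substitute (3) into (8). Products of a data term with a sampling term have mean $O(\|L\|/k)$, by conditioning on $E$ and using Lemma 1(b). They are negligible, so we treat the two kinds of term separately.

By Lemma 1(c), the sampling terms in (8) have mean
$$\frac\gamma k\Big[(d-j)a_j+(\nu+1-j)\tau_j-2a_j\tau_j-\tau_j^2\Big]+o(\rho/k).$$
Using (6) and $a_j\le1/\log k$, their contribution to $\mathbb E(\Phi'-\Phi)$ is
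$$\frac\gamma k\Big[a_0+\nu(\tau_0-\tau_1)+\tau_0(1-\tau_0)+\tau_1^2\Big]+o(\rho/k).\tag{9}$$
Every term in this bracket is nonnegative. If $\tau_0\le1/2$, then $\tau_0(1-\tau_0)\ge\tau_0/2$. Otherwise $\tau_1\ge1/4$ or $\tau_0-\tau_1\ge1/4$. So the bracket is at least $\min\{\nu,1\}\rho/16$.

With $w_j=Ly_j$, the data terms in (8) have mean
$$a_j\,\mathbb E\big[2w_j^Tg+w_j^THw_j+|\Pi_jLg|^2\big]-2a_j^2\,\mathbb E(w_j^Tg)^2+O(\|L\|^3).\tag{10}$$
Here $w_0=\mu$ and $w_1=\mu-ZLu$. If $\Phi\le\delta\log k$, then, using (5),
$$\sqrt{a_1}\,|w_1|\le\|L\|,\qquad\sqrt{a_1}\,|\mu-w_1|\le e^{\Phi/2}|Lu|\le k^{-1/2-\delta/2}.$$
Since $|\mathbb Eg|\le C(|\mu|+t)$, both $\sqrt{a_1}\,|\mu|$ and $\sqrt{a_1}\,|\mathbb Eg|$ are $O(k^{-1/2}\log k)$. Moreover, $|Lg|^2-|\Pi_1Lg|^2=(u^TLg)^2=O(k^{-1-2\delta})$. We may thus replace $w_1$ by $\mu$ and $\Pi_1Lg$ by $Lg$ in (10), at a cost of $O(k^{-1-\delta/2}\log k)$. The contribution of the data becomes
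$$-(a_1-a_0)\,\mathbb E\big[2\mu^Tg+\mu^TH\mu+|Lg|^2\big]+2(a_1^2-a_0^2)\,\mathbb E(\mu^Tg)^2+o(\rho/k).$$
The second term is nonnegative. Since $\nabla f(0)=0$ and $\mu\to0$, Lemma 1(a) shows that the first expectation equals
$$-(1+o(1))\,\mu^T\nabla^2f(0)\mu+O(t)\le Ct.$$
By (6) and (i), $(a_1-a_0)t=o(\rho/k)$. So the data contribute at least $-o(\rho/k)$. Together with (9), this proves (7).

**Step 3: the component $Z$ dominates.** Put $A_k=\sum_{3\le l<k}\rho_l/l$. By (6), $A_k\to\infty$ and $A_k\le\log k$. By (7), the martingale part $M_k$ of $\Phi_k$ is $o(A_k)$.

Choose a time $k_0$ after which the preceding estimates hold. Given $k\ge k_0$, let $l$ be the last time in $[k_0,k]$ with $\Phi_l>\delta\log l$, or put $l=k_0$ if there is none. In both cases $\Phi_l\ge\eta A_l-O(1)$. The increments of $\Phi$ are bounded, so (7) gives
$$\Phi_k\ge\Phi_l+\eta(A_k-A_l)+M_k-M_l-O(1)\ge(\eta-o(1))A_k.$$
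Thus $\Phi_k\to\infty$, which forces $Q_0/\log k\to\infty$ and $\rho\to1$. Then $A_k\sim\log k$, and the same inequality shows that eventually
$$Z^2\ge k^{\eta/2}(1+|y_1|^2).\tag{11}$$

**Step 4: $\alpha$ has a nonzero limit.** At times when (11) holds, put $\chi=\alpha'/\alpha-1$. Then
$$\chi=\frac{u^TJ(y_1+\zeta)}{Z\,u^TJu}=\frac{u^T(\zeta-Xy_1)}Z+O\big(k^{-\eta/4}(|\zeta|^2+\|X\|^2)\big).$$
By (4) and (11), $\sum\mathbb E\chi^2<\infty$. The same bounds and Lemma 1(b) show that every contribution to $\mathbb E\chi$ other than $u^TL\,\mathbb Eg/Z$ is absolutely summable. For that term, use $|\mu|\le|Z||Lu|+\|L\||y_1|$ and (11) to obtain
$$\frac{|u^TL\,\mathbb Eg|}{|Z|}\le C|Lu|\,\frac{|\mu|+t}{|Z|}\le C\big(|Lu|^2+|Lu|\,\|L\|\big).$$
This is summable by (5) and (i). Hence $\sum\chi$ and $\sum\chi^2$ converge, and a tail of the product $\prod(1+\chi)$ converges to a nonzero number. Since $\alpha\ne0$ eventually by (11), its limit is nonzero. ∎

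### Proof of Theorem 2(b)

Put $b_r=1$, and $b_j=(j+\frac12-\theta)\gamma(x_*)>1$ for $r<j\le d$. If the regular ball $U$ is small enough, there is $\delta>0$ such that, for all $x\in U$, $1\le i\le d$ and $r\le j\le d$,
$$(i-\theta)\gamma(x)\le b_j-\delta\quad(i\le j),\qquad(i-\theta)\gamma(x)\ge b_j+\delta\quad(i>j).\tag{12}$$
The proof applies to any regular ball with this property. Lemma 2 gives the probability statements. We work on $\mathcal T_U$ and put $\Gamma_k=\sum_{l<k,\ \mu_l\in U}\gamma(\mu_l)/l$.

**Step 1: the small eigenvalues are small enough.** Let $B_j=-\sum_{i>j}\log\lambda_i(\Sigma)$, and let $D$ project onto the top $j$ eigenvectors of $\Sigma$. The product of the top $j$ eigenvalues of $\Sigma'$ is at least the determinant of its compression to the range of $D$. Hence $B_j'-B_j\ge\ell(D)$. Lemma 3 gives
$$B_j(k)\ge\sum_{i>j}(i-\theta)\Gamma_k-o(\log k).\tag{13}$$

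**Step 2: they are not smaller.** Fix $j\ge r$ and $R>1$, and write $b=b_j$. Define
$$s_k(v)=e^{-v}k^{-b},\qquad G_k=\frac1R\int_0^R\log\det\big(I+s_k(v)\Sigma_k^{-1}\big)\,dv.$$
For fixed $v$, put $s=s_{k+1}(v)$ and $D=\Sigma(\Sigma+sI)^{-1}$. Changing first $s_k$ and then $\Sigma$ shows that the integrand has increment
$$-\frac bk\operatorname{Tr}(I-D)+\ell(D)+O(k^{-2}).$$
We apply Lemma 3. Its first term is at most $Ce^{-v}/k$, because $L(I-D)L\preceq sI$.

Let $n(v)$ count the eigenvalues of $\Sigma$ that are at least $s$. Rounding the eigenvalues of $D$ to $0$ or $1$ gives a projection of rank $n(v)$. It changes $\psi(D)$ and $\operatorname{Tr}D$ by at most $C\operatorname{Tr}[D(I-D)]$. Since $\partial_vD=D(I-D)$, this error has integral at most $Cd$. Therefore, with $C$ independent of $R$,
$$k\,\mathbb E(G'-G)\le\frac1R\int_0^R\sum_{i>n(v)}\big[(i-\theta)\gamma-b\big]\,dv+\frac CR+o(1).$$
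By (12), the sum is largest when $n(v)=j$, and is smaller by at least $\delta$ when $n(v)<j$. Let $I_k$ be the indicator of $\lambda_j(\Sigma_k)<s_{k+1}(R)$. Summing over time gives
$$G_k\le\sum_{i>j}(i-\theta)\Gamma_k-(d-j)b\log k-\delta\sum_{l<k}\frac{I_l}l+\Big(\frac CR+o(1)\Big)\log k.$$
On the other hand,
$$G_k\ge B_j(k)-(d-j)b\log k+\big[-\log(k^b\lambda_j)\big]_+-dR.$$
For $j=0$, omit the terms involving $\lambda_j$ and $I_l$. Combining the two bounds,
$$\Big[B_j(k)-\sum_{i>j}(i-\theta)\Gamma_k\Big]+\big[-\log(k^b\lambda_j)\big]_++\delta\sum_{l<k}\frac{I_l}l\le\Big(\frac CR+o(1)\Big)\log k.\tag{14}$$

Let $R\to\infty$ through the integers. By (13), the first two terms in (14) are both $o(\log k)$. Comparing consecutive values of $j$, and using $b_r=1$ and the upper bound on $t_k$ in Lemma 2, we obtain
$$-\log\lambda_i=(i-\theta)\Gamma_k+o(\log k)\quad(i>r),\qquad\lambda_i=k^{-1+o(1)}\quad(i\le r).\tag{15}$$
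If $r\ge1$, take $j=r$ and one large $R$ in (14). Then eventually $\sum_{l<k}I_l/l\le\frac12\log k$. Since $\lambda_r(\Sigma_l)\ge e^{-R}/(l+1)$ whenever $I_l=0$, we have
$$\sum_k\lambda_r(\Sigma_k)=\infty.\tag{16}$$

**Step 3: the subspace converges.** Now put $s_k=k^{-1-\delta/2}$ and $F_k=s_k(\Sigma_k+s_kI)^{-1}$. By (12) and (15), $r$ eigenvalues of $F_k$ tend to zero, the others tend to one, and eventually $\|F_k(I-F_k)\|\le k^{-\delta/3}$.

Since $s\,\partial_sF=F(I-F)$, replacing $s_k$ by $s_{k+1}$ changes $F$ by $O(k^{-1-\delta/3})$. At fixed $s$, with $D=I-F$,
$$F'=F^{1/2}(I+D^{1/2}XD^{1/2})^{-1}F^{1/2}=F-(FD)^{1/2}X(FD)^{1/2}+O(\|FD\|\,\|X\|^2).$$
By (4), the increments $k^{\delta/4}(F_{k+1}-F_k)$ have absolutely summable conditional means and summable conditional second moments. Their sum therefore converges. Summation by parts gives $F_k=F_\infty+O(k^{-\delta/4})$, where $F_\infty$ is an orthogonal projection of rank $d-r$. Its kernel is the required subspace $V$.

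**Step 4: the mean converges.** We have
$$\|F_\infty\Sigma_k\|\le s_k+O(k^{-\delta/4}t_k),$$
which is summable. The series $\sum L_k\xi_k$ converges by Lemma 1(b) and (i). Since $g$ is bounded, (3) shows that $F_\infty\mu_k$ converges. So all limit points of $\mu_k$ lie in one affine subspace $\mathcal V$ parallel to $V$.

By Lemma 2 and (16), some limit point $\mu_\infty$ satisfies $\nabla f(\mu_\infty)\perp V$. This is automatic if $r=0$. By strict convexity, $\mu_\infty$ is the unique minimizer of $f$ on $U\cap\mathcal V$. Since $f(\mu_k)$ converges, every limit point equals $\mu_\infty$.

It follows that $\Gamma_k/\log k\to\gamma(\mu_\infty)$, so (15) becomes (2). If $r=d$, the minimizer is $x_*$. If $r<d$, part (a) gives $\mu_\infty\ne x_*$. ∎

### Proof of Theorem 1

Theorem 2 covers $c>0$. Let $c=0$, and consider a state in $\mathcal S$. Lemma 1(a) and the moment bounds on $z$ do not involve $m_k$, so they still apply.

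Put $Y=\Sigma'_{ii}/\Sigma_{ii}$. Given $E$ and $N\ge d+2$, this is the sample variance of a one-dimensional projection of $z$. For small $\epsilon$ it has bounded mean, variance at least $1/N$, and fourth central moment $O(N^{-2})$. For a conditionally independent copy $\tilde Y$, Hölder's inequality gives
$$\|Y-\tilde Y\|_2^2\le\big\|Y^{1/2}-\tilde Y^{1/2}\big\|_2\;\|Y-\tilde Y\|_4\;\big\|Y^{1/2}+\tilde Y^{1/2}\big\|_4.$$
Hence the conditional variance of $\sqrt Y$ is at least a constant times $1/N$. The probability that $N\ge d+2$ is bounded below, so $\mathbb E(\sqrt Y-1)^2\ge h/m_k$ for some $h>0$.

An update is skipped with probability at most $C/m_k$. Since $H$ is bounded and $\mathbb EH\succ0$, it follows that $\mathbb EY\le1+Ct/m_k$. The identity $2\sqrt Y=1+Y-(\sqrt Y-1)^2$ now gives, for small $\epsilon$,
$$\mathbb E\sqrt Y\le1-\frac h{4m_k}.$$
Because $m_k=o(k)$, the process $k^4\sqrt{(\Sigma_k)_{ii}}$ is a supermartingale on $\mathcal S$ for large $k$. So $\|L_k\|=O(k^{-4})$ almost surely on the event of consistency. Since $\mathbb E|\mu'-\mu|\le C\|L\|$, the series $\sum k^{5/2}|\mu_{k+1}-\mu_k|$ converges there, and hence $|\mu_k-x_*|=O(k^{-5/2})$.

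Generate the proposals as $\mu+Lz$ from standard normal vectors, and the acceptance decisions from uniform variables. Compare each decision with the *blind* decision that uses the same uniform variable and the probability $P(E|x_*)/\kappa_E$. At update $k$, the expected number of disagreements is at most
$$Cm_k\big(|\mu_k-x_*|+\|L_k\|\big),$$
which is summable on the event of consistency. Almost every consistent run therefore coincides, from some time $k_0$ on, with the blind filter started from its state at time $k_0$.

Fix $k_0$. The blind filter accepts independently of the proposals, and a Gaussian sample mean is independent of the sample covariance. Condition on its initial state, all its decisions and all its covariances. The increments of its mean are then independent centered Gaussians, and almost surely at least one is nondegenerate. Its mean therefore converges to the prescribed point $x_*$ with probability zero. A union over $k_0$ completes the proof. ∎

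### Proof of Theorem 3

Every ball centered at $x_*$ is regular, and it satisfies (12) because $\gamma$ is constant. It therefore suffices to show that, almost surely, $\mu_k$ is bounded and $\Sigma_k\to0$. Minimization over the whole affine subspace then follows from the convexity of $f$.

Write $\Lambda(a)=-\log(1+e^{-a})$, $\varphi=-\Lambda''$ and $\varphi_j=\varphi(v_j^T\mu)$. The function $\varphi$ is even, $|\Lambda'|\le1$, and $|\varphi'|\le\varphi$. The last bound is the self-concordance property used in [18], and it gives $\varphi(a+b)\le e^{|b|}\varphi(a)$.

Fix $S$, suppose that $t\le S$, and allow constants to depend on $S$. Given $E=(j,\pm)$, put $a=\pm v_j^T\mu$ and $\sigma^2=v_j^T\Sigma v_j$. An accepted point satisfies $\pm v_j^Tx=a+\sigma z$, where the scalar $z$ has density proportional to $\phi(z)e^{\Lambda(a+\sigma z)}$. This density lies between $C^{-1}e^{-\sigma|z|}\phi(z)$ and $Ce^{\sigma|z|}\phi(z)$. Writing $\langle\cdot\rangle$ for its averages, we have
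$$g=\pm v_j\langle\Lambda'(a+\sigma z)\rangle,\qquad|\langle z\rangle|\le\sigma,\qquad H=\frac{1-\operatorname{Var}z}{\sigma^2}\,v_jv_j^T .$$
The Brascamp–Lieb inequality [19] states that a density proportional to $e^{-\Psi}$, with $\Psi''>0$, has variance at most $\langle1/\Psi''\rangle$. Here $\Psi''=1+\sigma^2\varphi(a+\sigma z)$, so $H\succeq C^{-1}\varphi_jv_jv_j^T$. Taylor's theorem also gives
$$g=\nabla\log P(E|\mu)+O(\sigma^2\varphi_j)\,v_j.$$

Put $\Xi=\sum_j\varphi_j|\Sigma v_j|^2$. The sample mean and covariance are unbiased, $\nabla f$ is bounded, and $\sigma^2\le|v_j||\Sigma v_j|$. Hence
$$\mathbb Et'\le t-C^{-1}\Xi,\qquad\nabla f(\mu)^T\mathbb E(\mu'-\mu)\le C\,\Xi.$$
With $\Delta_j=v_j^T(\mu'-\mu)$, the second-order Taylor remainder of $f$ is at most $\sum_j\varphi_je^{|\Delta_j|}\Delta_j^2$. The accepted points have uniformly Gaussian tails about $\mu$, so Jensen's inequality gives $\mathbb Ee^{2|\Delta_j|}\le C$. Also,
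$$(\mathbb E\Delta_j^4)^{1/2}\le C\big(|\Sigma v_j|^2+v_j^T\Sigma v_j/k\big)\le C\big(|\Sigma v_j|^2+k^{-2}\big).$$
The Cauchy–Schwarz inequality now yields $\mathbb Ef(\mu')\le f(\mu)+C(\Xi+k^{-2})$. For suitable $C_1,C_2$, the process $f(\mu_k)+C_1t_k+C_2/k$ is therefore a nonnegative supermartingale until $t$ exceeds $S$, with expected decrease at least $\Xi$.

The trace is itself a nonnegative supermartingale, so it is almost surely bounded. Taking a union over integers $S$, we conclude that $f(\mu_k)$ is bounded and $\sum\Xi_k<\infty$ almost surely. Since the $v_j$ span $\mathbb R^d$, the function $f$ is coercive, so $\mu_k$ is bounded. The $\varphi_j$ are then bounded below along the run, and $\sum\Xi_k<\infty$ implies $\Sigma_k\to0$. ∎

## References

[1] N. Wiebe, C. Granade, A. Kapoor and K. M. Svore. Approximate Bayesian inference via rejection filtering. arXiv:1511.06458, 2015.

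[2] N. Wiebe and C. Granade. Efficient Bayesian phase estimation. arXiv:1508.00869, 2015.

[3] M. Opper. A Bayesian approach to on-line learning. In *On-Line Learning in Neural Networks*. Cambridge University Press, 1998.

[4] J. Lee, J. Choi and M. Chae. Online Bernstein–von Mises theorem. arXiv:2504.05661, 2025.

[5] Y. B. Erol, Y. Wu, L. Li and S. Russell. Towards practical Bayesian parameter and state estimation. arXiv:1603.08988, 2016.

[6] O. Al-Ghattas, J. Bao and D. Sanz-Alonso. Ensemble Kalman filters with resampling. arXiv:2308.08751, 2023.

[7] I. Shumailov et al. AI models collapse when trained on recursively generated data. *Nature* 631, 2024.

[8] J. Ott. Context collapse: in-context learning and model collapse. arXiv:2601.00923, 2026.

[9] R. Turgeman and T. Tirer. Model collapse is avoidable even as real data vanishes: a sharp criterion for iterative Gaussian estimation. arXiv:2611.00259, 2026.

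[10] C. M. Newman. The distribution of Lyapunov exponents: exact results for random matrices. *Communications in Mathematical Physics* 103, 1986.

[11] T. Gautié, J.-P. Bouchaud and P. Le Doussal. Matrix Kesten recursion, inverse-Wishart ensemble and fermions in a Morse potential. arXiv:2101.08082, 2021.

[12] B. Rider and B. Valkó. Matrix Dufresne identity. arXiv:1409.1954, 2014.

[13] Yu. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission* 23, 1987.

[14] J. L. Anderson and S. L. Anderson. A Monte Carlo implementation of the nonlinear filtering problem to produce ensemble assimilations and forecasts. *Monthly Weather Review* 127, 1999.

[15] D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.

[16] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*. Academic Press, 1971.

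[17] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability* 18, 1990.

[18] F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics* 4, 2010.

[19] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis* 22, 1976.
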